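# How much of a memoryless source can be hidden perfectly: The symbol secrecy threshold of rate-optimal list-source codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list-source code compresses a source below its entropy. Its absolute symbol secrecy is the largest fraction $\mu$ such that the codeword is exactly independent of every set of $\mu n$ source symbols. We determine the supremum of this fraction over codes of positive rate on the boundary of the rate list region. The result holds for every memoryless source with a known distribution $P$ on a finite alphabet, with private randomness allowed at the encoder. The supremum is

$$\mu^*(P)=2-\max_Q\Big\{\sum_x P(x)Q(x)+2^{D_{3/2}(P\|Q)-D_2(P\|Q)}\Big\},$$

where $D_{3/2}$ and $D_2$ are Rényi divergences. It is approached by encoders that depart from a deterministic map with exponentially small probability. The same number is the threshold for encryption at a key rate below the entropy, among asymptotically deterministic ciphers in which two keys never send a message to the same ciphertext. If secrecy must also hold for all distributions near $P$, the threshold for codes is $1-\max_xP(x)$, which is strictly smaller unless $P$ is uniform.

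## I. Introduction

Hiding an entire message from an unbounded adversary takes a key with as much entropy as the message [1]. A shorter key can still hide every sufficiently small part of it. Calmon, Médard, Zeger, Barros, Christiansen and Duffy [2] studied this possibility through *list-source codes*. The sender publishes a description that narrows the message down to a list, and encrypts only the position of the message in that list. The description has *absolute symbol secrecy* $\mu_0$ if it is independent of every set containing a fraction $\mu_0$ of the symbols.

For a memoryless source $X$ and a code of rate $R$ with lists of optimal size, the bound of [2] reads $\mu_0\le 1-R/H(X)$. MDS codes attain it for uniform sources over alphabets that grow with the block length. The bound tends to one as $R\to0$. It therefore leaves open a basic question about a given source: what fraction of its symbols can be hidden perfectly by such a code at any positive rate?

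We answer this question for every discrete memoryless source with a known distribution $P$, allowing the encoder private randomness. The answer is the quantity $\mu^*(P)$ of the abstract. Below it, there are codes with positive rate, lists of optimal size and exactly uniform codewords. Above it, no code of positive rate has lists of optimal size, and a deterministic encoder can output only a bounded number of bits of entropy.

Write $P_{\max}=\max_xP(x)$. For every non-uniform source,

$$1-P_{\max}<\mu^*(P)<1-\sum_xP(x)^2. \tag{1}$$

Both outer terms are natural guesses for the threshold. The left one comes from counting dimensions, and the right one is the Plotkin point for codes of composition $P$. For a binary source with a rare symbol of probability $p$, the three terms are approximately $p$, $1.669p$ and $2p$.

The difficulty is that exact independence constrains the encoder on all sequences, including atypical ones. Our converse uses this by writing $P$ as the normalized geometric mean of two tilted distributions and dividing the hidden symbols between them. Our construction cancels the leakage of a random binning with a kernel given by a contour integral. The bounds meet because the optimality condition for the tilt is the identity that keeps this kernel small on every sequence.

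### A. Related work

List-source codes and symbol secrecy were introduced in [2] and developed in [3]. For a uniform source, a deterministic encoder with uniform output and absolute symbol secrecy is a resilient function [4], [5]. Over $\mathbb F_q$, the threshold $1-1/q$ then follows from the Gilbert–Varshamov bound and the bounds of Friedman [6] and Bierbrauer [7]. The last step of our converse is their positivity argument. Related entropy bounds appear in [8] and, for unbiased bits with independence of linear order, in [9].

For general sources, Rassouli, Rosas and Gündüz [10] bounded the entropy that must be withheld by the logarithm of the rank of the independence constraints. They protect single symbols, but their argument extends to sets of $t$ symbols, where it gives $\log\sum_{j\le t}\binom nj(|\mathcal X|-1)^j$. Masking with a linear code, as in work on perfect subset privacy [11], has the same asymptotic cost at the Gilbert–Varshamov bound. By Fano's inequality, this cost per symbol is below $H(X)$ only for fractions $t/n$ below $1-P_{\max}$. We know of no earlier determination of the threshold for non-uniform sources.

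Several of our tools have precedents. Making approximate independence exact by a small correction appears in [12] and [13]. Conditioning on the type to remove dependence on the source law goes back to von Neumann and Elias [14]. The failure of deterministic correlation immunity under generic product distributions is known in learning theory [15].

### B. Communication and threat model

Alice observes $X^n$, drawn i.i.d. from a distribution $P$ with full support on a finite alphabet $\mathcal X$, where $|\mathcal X|\ge2$. She transmits to Bob over a noiseless link. Eve sees the transmission, knows $P$ and the scheme, and has unlimited computing power. Logarithms are in base two. We consider two kinds of scheme.

*1) List-source codes.* An encoder is a channel $W(y|\mathbf x)$ from $\mathcal X^n$ to $\{1,\dots,N\}$, with output $Y$ and rate $R_n=\frac1n\log N$. A decoder assigns to each $y$ a list $g(y)$ of $|\mathcal X|^{nL_n}$ sequences. A sequence of codes *achieves* $(R,L)$ if $R_n\to R$, $L_n\to L$ and $\Pr(X^n\notin g(Y))\to0$. The boundary of the rate list region is $R(L)=H(X)-L\log|\mathcal X|$ [2]. We call the sequence *rate-optimal* if it achieves a pair with $R=R(L)$. In that case the codeword and the position in the list together have rate $H(X)$.

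*2) Ciphers.* Alice and Bob share a key $K$, uniform on $\mathcal K$ and independent of $X^n$. A channel $V(y|\mathbf x,k)$ produces the ciphertext $Y$, and Bob must recover $X^n$ from $(Y,K)$ with vanishing error probability. The cipher is *key-injective* if, for each $\mathbf x$, distinct keys never produce the same ciphertext. With error-free decryption, this follows from the closedness assumption of [3].

## II. Absolute symbol secrecy: Fundamental limits

### A. The threshold

**Definition 1.** A code or cipher is *$t$-secret* if $I(X^{(\mathcal J)};Y)=0$ for every $\mathcal J\subseteq\{1,\dots,n\}$ with $|\mathcal J|\le t$. If $t_n\le n$ is the largest such $t$ at length $n$, the *absolute symbol secrecy* of the sequence is $\mu_0=\liminf t_n/n$.

**Definition 2.** A code or cipher is *$\eta$-deterministic* if, with probability at least $1-\eta$, its output equals a fixed function of its input ($X^n$ or $(X^n,K)$, respectively). A sequence is *asymptotically deterministic* if one can take $\eta\to0$.

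**Definition 3.** The *secrecy threshold* of $P$ is

$$\mu^*=\mu^*(P)=\min_Q\left\{2-\sum_xP(x)Q(x)-\frac{\big(\sum_xP(x)^{3/2}Q(x)^{-1/2}\big)^2}{\sum_xP(x)^2/Q(x)}\right\}, \tag{2}$$

where $Q$ ranges over distributions of full support on $\mathcal X$.

The fraction in (2) equals $2^{D_{3/2}(P\|Q)-D_2(P\|Q)}$. Proposition 1 shows that the minimum exists.

**Theorem 1.** *For every source as in Section I-B there is $c_P>0$ such that the following hold.*

*(a) Let $0\le\mu<\mu^*$ and $0<R\le c_P(\mu^*-\mu)^2$. There is a rate-optimal sequence of codes with rate $R$ and $\mu_0\ge\mu$. The codewords are exactly uniform and the encoders are $e^{-\Omega(n)}$-deterministic.*

*(b) Every rate-optimal sequence of codes with positive rate has $\mu_0\le\mu^*$, however it is randomized.*

*(c) Among key-injective, asymptotically deterministic ciphers with $\mu_0\ge\mu$, a key rate strictly below $H(X)$ is possible if $\mu<\mu^*$ and impossible if $\mu>\mu^*$.*

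### B. Notation

Let $\mathcal V_t$ be the span of the functions on $\mathcal X^n$ that depend on at most $t$ coordinates. The product of a function in $\mathcal V_k$ and one in $\mathcal V_{t-k}$ lies in $\mathcal V_t$. Put $W_y(\mathbf x)=W(y|\mathbf x)$ and $p_y=\Pr(Y=y)$. Then $t$-secrecy is equivalent to

$$\sum_{\mathbf x}P^n(\mathbf x)\,\big(W_y(\mathbf x)-p_y\big)\,h(\mathbf x)=0\qquad\text{for all $y$ and all }h\in\mathcal V_t. \tag{3}$$

The typical set $\mathcal T_n=\{\mathbf x:|\log P^n(\mathbf x)+nH(X)|\le n^{2/3}\}$ has probability tending to one.

We use Hoeffding's inequality [16]: a sum of independent terms lying in intervals of lengths $\ell_i$ exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/\sum\ell_i^2)$.

Finally, an $\eta$-deterministic encoder satisfies

$$\Pr\big(W(Y|X^n)<1/2\big)\le2\eta. \tag{4}$$

Indeed, if $f$ is the function in Definition 2, the probability of this event given $\mathbf x$ is at most $2(1-W(f(\mathbf x)|\mathbf x))$. The same holds for $V$.

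### C. The optimal tilt

For $\xi:\mathcal X\to(0,\infty)$ define

$$Z=\sum_x\frac{P(x)}{\xi_x^2},\qquad Q(x)=\frac{P(x)}{Z\xi_x^2},\qquad \kappa=\sum_xP(x)Q(x),\qquad F(\xi)=\mathbb E(1-\xi_X)^2+1-\kappa .$$

Every $Q$ of full support arises in this way, from a $\xi$ that is unique up to scaling. Since $\min_{c>0}\mathbb E(1-c\xi_X)^2=1-(\mathbb E\xi_X)^2/\mathbb E\xi_X^2$, problem (2) is equivalent to minimizing $F$.

**Proposition 1.** *The function $F$ has a minimizer $\xi$. With $\gamma_x=1-\xi_x$, it satisfies*

$$\xi_x\gamma_x=Q(x)\Big(1-\frac{\kappa}{P(x)}\Big)\qquad\text{and}\qquad \xi_x>\frac12\qquad\text{for all }x. \tag{5}$$

*Moreover,*

$$\alpha:=\mathbb E\gamma_X=\mathbb E\gamma_X^2,\qquad \mu^*=\alpha+1-\kappa. \tag{6}$$

*Inequalities (1) hold if $P$ is not uniform, and $\mu^*=1-1/|\mathcal X|$ if it is.*

*Proof.* We have $F(\mathbf 1)=1-\sum P(x)^2<1$. A minimizing sequence is bounded, so we may assume that it converges. Suppose its limit has a nonempty zero set $\mathcal S$. Then $Q(\mathcal S)\to1$, and the limit of $F$ is at least $P(\mathcal S)+1-\max_{x\in\mathcal S}P(x)\ge1$, a contradiction. Hence a minimizer exists.

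Since $\partial\kappa/\partial\xi_x=-2Q(x)(P(x)-\kappa)/\xi_x$, the equation $\partial F/\partial\xi_x=0$ is the identity in (5). Averaging it under $P$ gives $\mathbb E[\xi_X\gamma_X]=0$, which yields (6).

To prove $\xi_x>1/2$, replace $\xi_x$ by a variable $u$ and fix the other coordinates. Then $Q(x)=1/(1+\lambda u^2)$ for a constant $\lambda>0$. Also $\kappa=\kappa'+(P(x)-\kappa')Q(x)$, where the constant $\kappa'>0$ is the mean of $P$ under $Q$ conditioned on the other letters. With $\rho=1-\kappa'/P(x)<1$, the function $F$ is a constant plus $P(x)\varphi(u)$, where

$$\varphi(u)=(1-u)^2-\frac{\rho}{1+\lambda u^2}.$$

For $0<u<1$, direct calculation gives

$$\varphi(u)-\varphi(1-u)=(1-2u)\left[1-\frac{\rho\lambda}{\lambda+(1-\lambda u(1-u))^2}\right].$$

The bracket is at least $\min\{1,1-\rho\}>0$, so no $u<1/2$ minimizes $\varphi$. Dividing by $1-2u$ and letting $u\to1/2$ gives $\varphi'(1/2)<0$, which excludes $u=1/2$.

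Finally, $1-P_{\max}\le1-\kappa\le\mu^*\le F(\mathbf 1)$, and the two ends agree for uniform $P$. For any other $P$ we have $\kappa<P_{\max}$, and $\xi=\mathbf 1$ violates (5). This proves (1). ∎

From now on $\xi,\gamma,Z,Q,\kappa$ and $\alpha$ refer to a fixed minimizer.

### D. Converse bounds

The next inequality holds at every block length. It says that, above the threshold, $W_y$ cannot be concentrated on a small set of sequences, apart from an exponentially small error.

**Proposition 2.** *Let $W$ be a $t$-secret channel on $\mathcal X^n$, where $n\ge t\ge n(\mu^*+3\delta)$ and $\delta>0$. Suppose all entries of $W$ are at most $\omega$. Then there are $\epsilon_y\ge0$ such that*

$$\delta\,\mathbb E\,W_y(X^n)^2\le2p_y^2+\epsilon_y\quad\text{for all }y,\qquad\sum_y\epsilon_y\le3\omega e^{-2\delta^2n}. \tag{7}$$

*Proof.* We work in $\mathbb R^{\mathcal X^n}$ with the Euclidean inner product. Products and square roots of vectors are taken entrywise.

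For a distribution $S$ of full support, let $\Delta_S$ be the sum over $i=1,\dots,n$ of the projection $I-\sqrt S\sqrt S^{\,\mathsf T}$ acting on coordinate $i$. It has three properties.

- Its eigenvalues are $0,\dots,n$. The eigenspaces with eigenvalue at most $k$ together span $\{h\sqrt{S^n}:h\in\mathcal V_k\}$, because both spaces are spanned by the tensor products with at least $n-k$ factors equal to $\sqrt S$.
- Its off-diagonal entries are nonpositive, and its diagonal entry at $\mathbf x$ is $\sum_i(1-S(x_i))$.
- The squared norms of the eigencomponents of the product vector $v=\sqrt{P^n}$ form a binomial distribution with parameters $n$ and $1-\langle\sqrt P,\sqrt S\rangle^2$.

Put $\tilde Q(x)=P(x)\xi_x^2/\mathbb E\xi_X^2$, so that $\sqrt{Q\tilde Q}$ is proportional to $P$. By (6), $\mathbb E\xi_X=\mathbb E\xi_X^2=1-\alpha$, and so $1-\langle\sqrt P,\sqrt{\tilde Q}\rangle^2=\alpha$.

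Let $k=\lfloor n(\alpha+\delta)\rfloor$, and project $v$ on the eigenspaces of $\Delta_{\tilde Q}$ with eigenvalue at most $k$. By Hoeffding's inequality,

$$v-r=h_1\sqrt{\tilde Q^n},\qquad h_1\in\mathcal V_k,\qquad\|v-r\|\le1,\qquad\|r\|^2\le e^{-2\delta^2n},$$

where $r$ is the residual. By (6), $t-k\ge n(1-\kappa+2\delta)$.

For every $h_2\in\mathcal V_{t-k}$, condition (3) with $h=h_1h_2$ gives

$$\big\langle (W_y-p_y)(v-r),\ h_2\sqrt{Q^n}\big\rangle=0 .$$

Let $\Pi$ be the projection on the eigenspaces of $\Delta_Q$ with eigenvalue at most $t-k$, and let $\psi=W_yv$. The last identity says that $\Pi\psi=p_y\Pi(v-r)+\Pi(W_yr)$. Hence

$$\|\Pi\psi\|^2\le2p_y^2+2\|W_yr\|^2. \tag{8}$$

Let $\mathcal B=\{\mathbf x:\sum_i(1-Q(x_i))>n(1-\kappa+\delta)\}$, so that $P^n(\mathcal B)\le e^{-2\delta^2n}$. Since $\psi\ge0$, discarding the off-diagonal entries of $\Delta_Q$ can only increase its quadratic form at $\psi$. Therefore

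$$(t-k)\big(\|\psi\|^2-\|\Pi\psi\|^2\big)\le\langle\psi,\Delta_Q\psi\rangle\le n(1-\kappa+\delta)\|\psi\|^2+n\|\psi\mathbf 1_{\mathcal B}\|^2 .$$

As $n(1-\kappa+2\delta)\le t-k\le n$, it follows that $\delta\|\psi\|^2\le\|\Pi\psi\|^2+\|\psi\mathbf 1_{\mathcal B}\|^2$.

Now $\|\psi\|^2=\mathbb EW_y^2$, so (8) gives the first part of (7) with $\epsilon_y=2\|W_yr\|^2+\|W_yv\mathbf 1_{\mathcal B}\|^2$. The second part holds because $\sum_yW_y(\mathbf x)^2\le\omega$ for every $\mathbf x$. ∎

**Proposition 3.** *Let $\delta>0$. Suppose a sequence of codes has $\mu_0>\mu^*+3\delta$, $R_n\to R$ and $L_n\to L$, where $R(L)>0$ and $R<R(L)+2\delta^2\log e$. Then its error probability tends to one. In particular, Theorem 1(b) holds.*

*Proof.* Uniformly in $y$, we have $P^n(g(y)\cap\mathcal T_n)\le\lambda_n$ with $\lambda_n=2^{-nR(L)+o(n)}$. Apply Cauchy–Schwarz, then (7) with $\omega=1$, then Cauchy–Schwarz in $y$:

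$$\Pr\big(X^n\in g(Y)\cap\mathcal T_n\big)\le\sum_y\sqrt{\lambda_n\,\mathbb EW_y^2}\le\sqrt{\frac{2\lambda_n}{\delta}}+\sqrt{\frac{3\lambda_nNe^{-2\delta^2n}}{\delta}} .$$

Both terms tend to zero. ∎

**Proposition 4.** *Let $n\ge t\ge n(\mu^*+3\delta)$ with $\delta>0$, and let $P_{\min}=\min_xP(x)$. Every key-injective, $\eta$-deterministic, $t$-secret channel $V$ satisfies*

$$I(X^n;Y)\le\log\frac8\delta+\Big(4\eta+\frac{12}{\delta}e^{-2\delta^2n}\Big)\,n\log\frac1{P_{\min}} . \tag{9}$$

*Proof.* Let $\omega=1/|\mathcal K|$ and $W(y|\mathbf x)=\omega\sum_kV(y|\mathbf x,k)$. Key-injectivity gives $W\le\omega$. Applying (4) to $V$ gives $\Pr(W(Y|X^n)<\omega/2)\le2\eta$.

Let $\mathcal Y'=\{y:p_y\le\delta\omega/8\}$ and $\beta=\Pr(Y\in\mathcal Y')$. By (7),

$$\beta\le2\eta+\frac2\omega\sum_{y\in\mathcal Y'}\mathbb EW_y^2\le2\eta+\frac\beta2+\frac6\delta e^{-2\delta^2n}.$$

Thus $\beta\le4\eta+12e^{-2\delta^2n}/\delta$. The ratio $W(y|\mathbf x)/p_y$ is at most $8/\delta$ for $y\notin\mathcal Y'$, and it is always at most $1/P^n(\mathbf x)\le P_{\min}^{-n}$. Taking its expected logarithm gives (9). ∎

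For the ciphers of Theorem 1(c) with $\mu>\mu^*$, we obtain $I(X^n;Y)=o(n)$. Fano's inequality then gives

$$\log|\mathcal K|\ge H(X^n|Y)-o(n)=nH(X)-o(n),$$

which is the impossibility claim.

**Remark 1.** Proposition 4 does not use decodability. Taking $|\mathcal K|=1$ and $\eta=0$ shows that deterministic encoders with $\mu_0>\mu^*$ have $H(Y)=O(1)$, whatever their rate and list size. This covers every list-source code as defined in [2].

## III. Code design

### A. Correcting a random binning

A random binning of the typical sequences is only approximately secret. We remove its leakage by subtracting a function that is small everywhere and has the same correlations with $\mathcal V_t$.

**Definition 4.** A *$(t,\sigma)$-corrector* for $\mathcal A\subseteq\mathcal X^n$ is a real matrix $T(\mathbf x,\mathbf a)$, indexed by $\mathcal X^n\times\mathcal A$, such that

$$\sum_{\mathbf x}P^n(\mathbf x)h(\mathbf x)T(\mathbf x,\mathbf a)=P^n(\mathbf a)h(\mathbf a)\qquad\text{for all }h\in\mathcal V_t,\ \mathbf a\in\mathcal A, \tag{10}$$

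$$\sum_{\mathbf a\in\mathcal A}T(\mathbf x,\mathbf a)^2\le\sigma^2\qquad\text{for all }\mathbf x\in\mathcal X^n. \tag{11}$$

**Scheme 1.** *Input:* a $(t,\sigma)$-corrector for $\mathcal A$, an integer $N$ with $\eta:=nN\sigma<1$, and a map $f:\mathcal A\to\{1,\dots,N\}$.

*Encoding:* Let $B_y(\mathbf x)=\mathbf 1[f(\mathbf x)=y]-1/N$ on $\mathcal A$, and $B_y=0$ elsewhere. Output $y$ with probability

$$W(y|\mathbf x)=\frac1N+(1-\eta)\big(B_y(\mathbf x)-(TB_y)(\mathbf x)\big),\qquad (TB_y)(\mathbf x)=\sum_{\mathbf a\in\mathcal A}T(\mathbf x,\mathbf a)B_y(\mathbf a).$$

**Proposition 5.** *If $2N|\mathcal X|^n<e^{2n^2}$, then for some $f$, Scheme 1 defines a $t$-secret encoder with uniform output. The encoder is $(\eta+1-P^n(\mathcal A))$-deterministic.*

*Proof.* Choose the values of $f$ independently and uniformly. By (11) and Hoeffding's inequality, $|(TB_y)(\mathbf x)|>n\sigma$ has probability at most $2e^{-2n^2}$. By the union bound we can fix $f$ with $|(TB_y)(\mathbf x)|\le n\sigma=\eta/N$ for all $\mathbf x$ and $y$.

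Then $NW(y|\mathbf x)\ge1-(1-\eta)(1+\eta)\ge0$. The probabilities sum to one because $\sum_yB_y=0$. For $\mathbf x\in\mathcal A$, the same estimate gives $W(f(\mathbf x)|\mathbf x)\ge1-\eta$.

By (10), $B_y-TB_y$ is orthogonal to $\mathcal V_t$ under $P^n$. Hence $p_y=1/N$ and (3) holds. ∎

**Proposition 6.** *An asymptotically deterministic sequence of encoders with uniform outputs and $R_n\to R>0$ is rate-optimal for suitable decoders.*

*Proof.* Let $g(y)=\{\mathbf x\in\mathcal T_n:W(y|\mathbf x)\ge1/2\}$. By (4), the error probability vanishes. Since $1/N=p_y\ge P^n(g(y))/2$, every list has at most $2^{1+nH(X)+n^{2/3}}/N$ elements. Pad the lists to the integer part of this size. ∎

### B. A construction based on a contour integral

It remains to find a corrector with exponentially small $\sigma$. The main requirement is that (11) hold for *every* $\mathbf x$. We start from a single letter. For complex $w$ and $x,a\in\mathcal X$, define

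$$M_w(x,a)=\frac{\mathbf 1[x=a]+(w-1)\sqrt{Q(x)Q(a)P(a)/P(x)}}{1+(w-1)\gamma_x},\qquad\theta_a=Q(a)-\gamma_a .$$

By (6), $\mathbb E\theta_X=\kappa-\alpha=1-\mu^*$.

**Proposition 7.** *There are $s_0,A>0$, depending only on $P$, such that:*

*(i) $M_w$ is analytic on a neighborhood of the disc $|w|^2\le1+s_0$, and $M_1=I$.*

*(ii) $\sum_xP(x)M_0(x,a)=0$ for every $a$.*

*(iii) If $s=|w|^2-1\in[0,s_0]$ and $d=|w-1|^2$, then for every $x$,*

$$\sum_a|M_w(x,a)|^2e^{-s\theta_a}\le e^{As(s+d)}. \tag{12}$$

*Proof.* (i) The denominator is $\xi_x+w\gamma_x$. Since $\xi_x>1/2$, we have $|\gamma_x|<\xi_x$. So the denominator has no zero in a disc of radius slightly larger than one. The identity $M_1=I$ is immediate.

(ii) Using $\sqrt{P(x)}/\xi_x=\sqrt{ZQ(x)}$,

$$\sum_xP(x)M_0(x,a)=\frac{P(a)}{\xi_a}-\sqrt{P(a)Q(a)}\sum_x\frac{\sqrt{P(x)Q(x)}}{\xi_x}=\frac{P(a)}{\xi_a}-\sqrt{ZP(a)Q(a)}=0 .$$

(iii) Since $2\operatorname{Re}(w-1)=s-d$, the left side of (12) equals

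$$G_x(s,d)=\frac{e^{-s\theta_x}\big(1+(s-d)Q(x)\big)+d\,\dfrac{Q(x)}{P(x)}\sum_aP(a)Q(a)e^{-s\theta_a}}{1+s\gamma_x-d\,\xi_x\gamma_x}.$$

We have $\xi_x\gamma_x<1/4$, because $\xi_x\ne1/2$. For small $s_0$ the denominator is therefore positive on the rectangle $0\le s\le s_0$, $0\le d\le(1+\sqrt{1+s_0})^2$. This rectangle contains all the pairs in question, and $G_x$ is smooth on it.

At $s=0$ the numerator is $1-d\,Q(x)(1-\kappa/P(x))$. By the optimality condition (5), this equals the denominator. Thus $G_x(0,d)=1$ for all $d$. In addition,

$$\partial_sG_x(0,0)=-\theta_x+Q(x)-\gamma_x=0 .$$

By smoothness there is $A>0$ with $|\partial_sG_x(s,d)|\le A(s+d)$ on the rectangle, for all $x$. Integrating in $s$ gives $G_x(s,d)\le1+As(s+d)$. ∎

**Proposition 8.** *Let $c=\min\{s_0,1/(2A+1)\}$, $\delta>0$ and $0\le t\le n(\mu^*-3\delta)$. The set*

$$\mathcal A=\Big\{\mathbf a:\sum_i\theta_{a_i}\le n(1-\mu^*+\delta)\Big\}$$

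*has probability $1-e^{-\Omega(n)}$. It has a $(t,\sigma)$-corrector with $\sigma=Ce^{-c\delta^2n/2}$, where $C$ depends only on $P$ and $\delta$.*

*Proof.* The first claim is Hoeffding's inequality. For the second, put $s=c\delta\le s_0$ and define

$$T(\mathbf x,\mathbf a)=\frac1{2\pi\mathrm i}\oint_{|w|^2=1+s}\frac{e^{nAs(w-1)}}{w^{n-t}}\,\prod_{i=1}^nM_w(x_i,a_i)\;\frac{dw}{w-1}. \tag{13}$$

This is real, by symmetry under complex conjugation.

It suffices to check (10) when $h$ depends only on a set $\mathcal J$ of $t$ coordinates. Let

$$\Phi(w)=\sum_{\mathbf x}P^n(\mathbf x)h(\mathbf x)\prod_iM_w(x_i,a_i).$$

For each $i\notin\mathcal J$, this function has the factor $\sum_xP(x)M_w(x,a_i)$. By Proposition 7(ii), $\Phi$ vanishes to order at least $n-t$ at zero. So after (13) is summed against $P^nh$, the only possible pole inside the contour is $w=1$. The residue there is $\Phi(1)=P^n(\mathbf a)h(\mathbf a)$, which proves (10).

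For (11), fix any $\mathbf x$ and any $w$ on the contour, and let $d=|w-1|^2$. By the definition of $\mathcal A$ and (12),

$$\begin{aligned}\sum_{\mathbf a\in\mathcal A}\prod_i|M_w(x_i,a_i)|^2&\le e^{ns(1-\mu^*+\delta)}\prod_i\sum_a|M_w(x_i,a)|^2e^{-s\theta_a}\\&\le\exp\big(ns[1-\mu^*+\delta+A(s+d)]\big).\end{aligned}$$

Using $\ln(1+s)\ge s-s^2/2$, the two scalar factors satisfy

$$\big|e^{nAs(w-1)}\big|^2=e^{nAs(s-d)},\qquad|w|^{-2(n-t)}\le\exp\big(-ns[1-\mu^*+3\delta-s/2]\big).$$

When these three estimates are multiplied, the terms in $d$ cancel. The product is

$$\exp\big(ns[(2A+\tfrac12)s-2\delta]\big)\le e^{-ns\delta}.$$

Apply the triangle inequality in $\ell^2(\mathcal A)$ to (13), noting that $|w-1|\ge\sqrt{1+s}-1$ on the contour. This gives (11) with $C=\sqrt{1+s}/(\sqrt{1+s}-1)$. ∎

*Proof of Theorem 1(a).* Take $c_P=c/18$, $\delta=(\mu^*-\mu)/3$, $t=\lfloor\mu n\rfloor$ and $N=2^{\lfloor nR\rfloor}$. Then $R\le c\delta^2/2$, so the corrector of Proposition 8 has

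$$nN\sigma\le Cn\,(2/e)^{c\delta^2n/2},$$

which is exponentially small. Propositions 5 and 6 apply for all large $n$. ∎

### C. A secure communication scheme

We now insert these codes in the two-phase protocol of [2], [3].

**Scheme 2.** Take a code from Theorem 1(a), with lists of size $\Lambda$, and a key uniform on $\mathbb Z_\Lambda$.

*Phase I:* Alice sends the codeword.

*Phase II:* Alice sends $j+K \bmod\Lambda$, where $j$ is the position of $X^n$ in the list of that codeword, or $j=0$ if it is absent.

*Decryption:* Bob subtracts $K$ and reads off the list entry.

The second message is uniform and independent of the source and the codeword jointly, so symbol secrecy is preserved. The message and the ciphertext together determine the key, so the cipher is key-injective. It is asymptotically deterministic and its error probability vanishes. Its key rate is $H(X)-R$ and its total transmission rate is $H(X)$. This completes the proof of Theorem 1. ∎

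### D. A scheme based on MDS codes

Scheme 1 uses a table of exponential size. Concatenation [17] with the MDS syndrome encoder of [2] reduces the table without lowering the threshold.

**Proposition 9.** *For every $0<\mu<\mu^*$ there is a rate-optimal, asymptotically deterministic sequence of codes with positive rate and $\mu_0\ge\mu$ of the following form. The encoder applies a table of $n^{O(1)}$ transition probabilities to each block of $O(\log n)$ symbols, and outputs a Reed–Solomon syndrome of the results.*

*Proof.* Fix $\mu'\in(\mu,\mu^*)$. The proof of Theorem 1(a) gives $R'>0$ and, for all large $m$, an inner encoder of length $m$ with $N=2^{\lfloor mR'\rfloor}$ equally likely outputs. It is $\lfloor\mu'm\rfloor$-secret and $\eta_m$-deterministic, with $\eta_m=e^{-\Omega(m)}$.

Let $m=\lceil C'\log n\rceil$ and $b=\lfloor n/m\rfloor$, with $C'$ so large that $b\le N$ and $b\eta_m\to0$. Encode $b$ disjoint blocks independently to obtain $\mathbf U\in\mathbb F_N^b$. Let $\ell=\lfloor(1-\mu/\mu')b\rfloor$ and output $Y=\mathbf H\mathbf U$, where $\mathbf H$ is an $\ell\times b$ Reed–Solomon parity check matrix. Any $\ell$ columns of $\mathbf H$ are linearly independent.

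Suppose $|\mathcal J|\le\lfloor\mu'm\rfloor(b-\ell)$. Then at least $\ell$ blocks contain at most $\lfloor\mu'm\rfloor$ elements of $\mathcal J$ each. Given $X^{(\mathcal J)}$, the coordinates of $\mathbf U$ are independent, and they are uniform on those blocks. Hence $Y$ is uniform given $X^{(\mathcal J)}$, and $\mu_0\ge\mu$.

The encoder is $b\eta_m$-deterministic and its rate tends to $(1-\mu/\mu')R'>0$. Proposition 6 completes the proof. ∎

## IV. List-source codes for imperfectly known sources

The corrector (13) depends on the exact value of $P$. This dependence cannot be removed. Call an encoder *robustly $t$-secret* if it is $t$-secret for every memoryless source in some neighborhood of $P$. The neighborhood may shrink arbitrarily fast with $n$.

**Proposition 10.**

*(a) If a sequence of encoders is robustly $\lfloor\mu n\rfloor$-secret with $\mu>1-P_{\max}$, then $I(X^n;Y)\to0$. In particular, it is not rate-optimal with positive rate.*

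*(b) If $0\le\mu<1-P_{\max}$, there is a sequence of codes with positive rate that is rate-optimal for $P$ and $\lfloor\mu n\rfloor$-secret for every memoryless source on $\mathcal X$.*

*Proof.* Let $t=\lfloor\mu n\rfloor$, and let $0$ denote a most likely letter.

(a) Take $n$ large enough that $t\ge1$. For a distribution $S$, put $p_y(S)=\sum_{\mathbf x}S^n(\mathbf x)W_y(\mathbf x)$. The identities

$$\sum_{\mathbf x}S^n(\mathbf x)\big(W_y(\mathbf x)-p_y(S)\big)h(\mathbf x)=0,\qquad h\in\mathcal V_t, \tag{14}$$

are polynomial in $S$ and hold near $P$. They therefore hold on the whole simplex.

At an interior point $S$, the derivative of $p_y$ in a direction $u$ with $\sum_xu(x)=0$ is $\sum_{\mathbf x}S^nW_yh$, where $h(\mathbf x)=\sum_iu(x_i)/S(x_i)$. This $h$ lies in $\mathcal V_1$ and has mean zero. By (14) the derivative vanishes, so $p_y$ is constant.

The left side of (14) is now a homogeneous polynomial that vanishes on the simplex, so its coefficients vanish. That is, $(W_y-p_y)h$ sums to zero over every type class.

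Suppose $\mathbf x$ has at most $t$ nonzero letters, and let $h$ be the indicator of agreeing with $\mathbf x$ at those positions. Within the type class of $\mathbf x$, only $\mathbf x$ has $h=1$. Thus $W_y(\mathbf x)=p_y$ for all $y$. These sequences have total probability $1-e^{-\Omega(n)}$, so

$$I(X^n;Y)\le e^{-\Omega(n)}\,n\log(1/P_{\min}).$$

A rate-optimal sequence has $I(X^n;Y)\ge nR-o(n)$, by Fano's inequality for lists. This gives the last claim of (a).

(b) Consider the class $\mathcal C$ of sequences of type $\tau$. The space $\mathcal V_t$ is spanned by the products $\prod_{j\in\mathcal J}\mathbf 1[x_j=a_j]$ with $|\mathcal J|\le t$ and all $a_j\ne0$. Identify each product with the word that has letters $a_j$ on $\mathcal J$ and zeros elsewhere. If the product is not identically zero on $\mathcal C$, the type $S$ of that word satisfies

$$S(0)\ge1-\mu,\qquad S(a)\le\tau(a)\quad\text{for all }a\ne0. \tag{15}$$

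For $\tau=P$, any distribution satisfying (15) is obtained from $P$ by moving a positive amount of mass to a most likely letter. Hence

$$H(S)=\sum_aS(a)\log\frac1{P(a)}-D(S\|P)\le H(P)-D(S\|P)<H(P).$$

By compactness, there are $c'>0$ and a neighborhood of $P$ such that (15) implies $H(S)\le H(\tau)-c'$ for all $\tau$ in that neighborhood. Let $\mathcal A$ be the union of the corresponding type classes. Its probability tends to one.

There are at most $(n+1)^{|\mathcal X|}$ types, and a class of type $S$ has between $(n+1)^{-|\mathcal X|}2^{nH(S)}$ and $2^{nH(S)}$ elements [18]. So, on each class $\mathcal C\subseteq\mathcal A$, the restriction of $\mathcal V_t$ has dimension at most $\sigma^2|\mathcal C|$, where $\sigma^2=(n+1)^{2|\mathcal X|}2^{-c'n}$.

On $\mathcal C\times\mathcal C$, let $T$ be the orthogonal projection on this restriction, and let $T=0$ elsewhere. Every memoryless law is constant on $\mathcal C$, so (10) holds for all of them at once. Coordinate permutations preserve $\mathcal V_t$ and act transitively on $\mathcal C$, so the diagonal of the projection is constant. For $\mathbf x\in\mathcal C$ this gives

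$$\sum_{\mathbf a}T(\mathbf x,\mathbf a)^2=T(\mathbf x,\mathbf x)\le\sigma^2 .$$

Now apply Propositions 5 and 6 with $0<R<c'/2$. The choice of $f$ in Proposition 5 does not involve the source law, so the encoder is $t$-secret for every memoryless source. ∎

**Remark 2.** Some randomization is necessary in Theorem 1(a). Suppose that $|\mathcal X|-1$ of the probabilities $P(x)$ are algebraically independent over $\mathbb Q$, as they are for almost every $P$. For a deterministic $1$-secret encoder, the identities (14) with $h(\mathbf x)=\mathbf 1[x_i=a]$ have integer coefficients. They hold at $P$, and hence for all $S$. As above, $p_y(S)$ is constant. Evaluating it at a point mass gives $p_y\in\{0,1\}$, so the encoder is constant. Compare [15].

## V. Examples and practical considerations

For a binary source with probabilities $p$ and $\bar p=1-p$, let $u$ be the ratio of the two values of $\xi$. Then (2) becomes

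$$\mu^*=p\bar p\,\min_{u>0}\left\{\frac{(u-1)^2}{\bar p+pu^2}+\frac{1+u^2}{p+\bar pu^2}\right\}.$$

Rounded values are as follows.

| $p$ | Robust threshold $1-P_{\max}$ | Threshold $\mu^*$ | $1-\sum P(x)^2$ | Bound of [2] as $R\to0$ |
|---|---|---|---|---|
| 0.50 | 0.500 | 0.500 | 0.500 | 1 |
| 0.40 | 0.400 | 0.471 | 0.480 | 1 |
| 0.25 | 0.250 | 0.346 | 0.375 | 1 |
| 0.10 | 0.100 | 0.156 | 0.180 | 1 |

As $p\to0$, the ratio $\mu^*/p$ tends to $\min_{u>0}\{1+(u-1)^2+u^{-2}\}\approx1.669$.

In the pre-caching application of [2], these numbers give the range over which secrecy can be tuned without raising the total transmission rate above the entropy. For $p=0.1$, a positive fraction of the content can be cached while every 15% of its symbols stays perfectly hidden. At 16% this is impossible. If secrecy must hold for all biases in an interval around $0.1$, no fraction above 10% is possible.

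## VI. Conclusions

We determined the supremum of the absolute symbol secrecy of rate-optimal list-source codes with positive rate, for every memoryless source on a finite alphabet and with private randomness allowed. It is $\mu^*(P)$ when the distribution is known exactly, and $1-P_{\max}$ when secrecy must be robust. In particular, on a fixed alphabet the bound $1-R/H(X)$ is unattainable whenever $0<R<(1-\mu^*)H(X)$.

Three questions are not settled here. We do not find the largest rate at a given $\mu<\mu^*$, which is tied to the unknown asymptotic size of orthogonal arrays even for fair bits. Our converses do not cover every encoder that is both heavily randomized and far from the boundary of the rate list region. The threshold for sources with memory also remains open.
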